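# Rounding errors in the three-term recurrence of multi-shift conjugate gradients are bounded by a change of the shift

Claude

*Autonomous unpublished manuscript*

**Abstract.** The usual multi-shift conjugate gradient method uses a scalar three-term recurrence that implicitly forms the Lanczos tridiagonal matrix. In Tikhonov regularization this recurrence is suspected of squaring the condition number, yet it is often accurate. We prove that, barring underflow and overflow, its rounding errors keep every Lanczos coordinate of the iterate between the exact coordinates for two nearby shifts. Let $\varepsilon$ be the unit roundoff, $\tau$ the shift and $\kappa=\|\mathbf A\|/\sqrt\tau\ge1$. If the Lanczos part is exact and the solution satisfies a source condition of order $0\le\nu\le2$, the added error is $O(\varepsilon\kappa^{2-\nu})$, up to a power of the number of steps. Systems of order three attain this bound in binary floating point arithmetic. The bound extends to a floating point CGLS process, until that process reaches roundoff level and for $\tau$ well above $\varepsilon\|\mathbf A\|^2$. It then acquires a second order term and a term proportional to the updated residual.

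## 1 Introduction

Let $\mathbf A$ be a real matrix of any shape and rank, and put $\mathbf M\equiv\mathbf A^{\mathrm T}\mathbf A$. Tikhonov regularization requires the solutions of

$$(\mathbf M+\tau\mathbf I)\mathbf x^\tau=\mathbf A^{\mathrm T}\mathbf b \tag{1.1}$$

for many $\tau>0$. We write $\mathbf x^0\equiv\mathbf A^\dagger\mathbf b$ and $\kappa\equiv\|\mathbf A\|/\sqrt\tau$. A *multi-shift* method runs the CGLS method [8] once, without shift. After $k$ steps this *Lanczos part* has produced vectors $\mathbf V=[\mathbf v_0,\dots,\mathbf v_{k-1}]$ and a tridiagonal matrix $T$. With $\mathbf r_0$ the initial residual and $e_0$ the first unit vector, the approximation to $\mathbf x^\tau$ is

$$\mathbf x_k^\tau=\mathbf Vy(\tau),\qquad y(\tau)\equiv(T+\tau I)^{-1}e_0\|\mathbf r_0\|. \tag{1.2}$$

The usual evaluation of (1.2), due to Jegerlehner [10], rests on a scalar three-term recurrence. Van den Eshof and Sleijpen [3] point out that this recurrence implicitly forms $T$, so that the error might depend on the square of the condition number. They replace it by a quotient-difference transformation and give an example where this pays off. They also report that in most of their experiments the three-term recurrence did just as well.

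This raises the question whether forming $T$ does the same damage as forming $\mathbf M$. A perturbation of $\mathbf M$ of norm $\varepsilon\|\mathbf A\|^2$ can move $\mathbf x^\tau$ by about $\varepsilon\kappa^2\|\mathbf x^\tau\|$ whenever $\mathbf M$ has an eigenvalue below $\tau$, however smooth the solution is. We show that the three-term recurrence behaves differently. Its effect is bounded by that of the special perturbations $\pm\eta\mathbf I$. The computed coordinates $\hat y$ satisfy, entry by entry,

$$y(\tau+\eta)\le\hat y\le y(\max\{\tau-\eta,0\}),\qquad \eta=6\varepsilon(\max_jT_{jj}+\tau). \tag{1.3}$$

This needs no orthogonality and no bound on a condition number.

The relevant quantity is therefore the derivative $\dot{\mathbf x}^\tau\equiv d\mathbf x^\tau/d\tau=-(\mathbf M+\tau\mathbf I)^{-1}\mathbf x^\tau$. Its size is controlled by the standard *source condition* [2]

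$$\mathbf x^0=\mathbf M^{\nu/2}\mathbf w,\qquad 0\le\nu\le2. \tag{1.4}$$

For an exact Lanczos part and $\kappa\ge1$ we obtain an added error of order $\varepsilon\kappa^{2-\nu}$, and we show that the exponent is sharp. For consistent data, problem (1.1) itself has sensitivity $O(\varepsilon\kappa)$, so the dividing line is $\nu=1$. Throughout, we bound the error *added* to $\mathbf x_k^\tau$. The accuracy of $\mathbf x_k^\tau$ is a separate matter, common to all evaluations of (1.2).

We know of no earlier bound of this kind for the three-term recurrence, but several ingredients are known. Reading the errors in such a recurrence as perturbations of a tridiagonal matrix is classical [14], and Higham [9] gives componentwise error bounds for tridiagonal systems. Frommer [4] used the positivity of $(T+\tau I)^{-1}$ to prove monotone convergence of Lanczos approximations. Gerth and Soodhalter [6] study how the exact coordinates depend on $\tau$. To allow for loss of orthogonality we start from the commutator identity of Paige [11]. The backward error models of Greenbaum [7] and Chen [1] need uniformly small local errors, which CGLS on a numerically singular matrix does not guarantee. We instead weight each local error by a coordinate of the solution, as [3] does for the residual when $\tau=0$.

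The paper is organized as follows. Section 2 recalls the method. Section 3 proves (1.3) and treats an exact Lanczos part. Section 4 takes the rounding errors of CGLS into account, for shifts well above roundoff level. Section 5 gives the examples that show sharpness.

## 2 The multi-shift CGLS method

Starting from $\mathbf z_0=\mathbf b$ and $\mathbf p_0=\mathbf r_0=\mathbf A^{\mathrm T}\mathbf b$, CGLS computes

$$\mathbf c_j=\mathbf A\mathbf p_j,\quad \mathbf z_{j+1}=\mathbf z_j-\alpha_j\mathbf c_j,\quad \mathbf r_{j+1}=\mathbf A^{\mathrm T}\mathbf z_{j+1},\quad \mathbf p_{j+1}=\mathbf r_{j+1}+\beta_j\mathbf p_j, \tag{2.1}$$

with $\alpha_j=\|\mathbf r_j\|^2/\|\mathbf c_j\|^2$ and $\beta_j=\|\mathbf r_{j+1}\|^2/\|\mathbf r_j\|^2$. From now on these symbols denote the stored quantities of a run of $k$ steps without breakdown. Norms are Euclidean, indices start at zero, and terms with a negative index are absent. Inequalities and absolute values of arrays are entrywise.

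Define exactly

$$\phi_0\equiv\|\mathbf r_0\|^2,\quad \phi_{j+1}\equiv\beta_j\phi_j,\quad \mu_j\equiv\alpha_j\phi_j,\quad \mathbf v_j\equiv\mathbf r_j/\sqrt{\phi_j}.$$

The matrix in (1.2) is $T\equiv B^{\mathrm T}B$, where $B$ is the upper bidiagonal matrix of order $k$ with

$$B_{jj}=t_{2j}\equiv\alpha_j^{-1/2},\qquad -B_{j,j+1}=t_{2j+1}\equiv(\beta_j/\alpha_j)^{1/2}.$$

Thus $T_{jj}=1/\alpha_j+\beta_{j-1}/\alpha_{j-1}$ and $T_{j,j+1}=-\sqrt{\beta_j}/\alpha_j$.

The recurrences under study are (4.3) and (4.4) of [3]. With $\gamma_0=1$, $\mathbf x_0^\tau=\mathbf 0$ and $\mathbf p_0^\tau=\mathbf r_0$ they read

$$\gamma_{j+1}=(1+\alpha_j\tau)\gamma_j+\frac{\alpha_j}{\alpha_{j-1}}\beta_{j-1}(\gamma_j-\gamma_{j-1}), \tag{2.2}$$

$$\mathbf x_{j+1}^\tau=\mathbf x_j^\tau+\alpha_j\frac{\gamma_j}{\gamma_{j+1}}\mathbf p_j^\tau,\qquad \mathbf p_{j+1}^\tau=\frac{\mathbf r_{j+1}}{\gamma_{j+1}}+\beta_j\Big(\frac{\gamma_j}{\gamma_{j+1}}\Big)^2\mathbf p_j^\tau. \tag{2.3}$$

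We first describe what (2.3) computes when it is given the wrong $\gamma_j$.

**Lemma 2.1.** *Let $\gamma_0=1$ and let $\gamma_1,\dots,\gamma_k$ be any positive numbers. Let $\tau_j$ be the value of $\tau$ for which equation $j$ of (2.2) holds, and put*

$$\xi_j\equiv\frac{\sqrt{\phi_j}}{\gamma_j},\quad d_j\equiv\frac{\gamma_{j+1}}{\alpha_j\gamma_j},\quad m_j\equiv\frac{\xi_j^2}{d_j}=\frac{\mu_j}{\gamma_j\gamma_{j+1}},\quad \zeta_j\equiv\sum_{i=j}^{k-1}m_i.$$

*Then $T+\operatorname{diag}(\tau_j)$ is positive definite, and its inverse has the positive entries*

$$\zeta_{\max(i,j)}/(\xi_i\xi_j). \tag{2.4}$$

*Moreover, $k$ exact steps of (2.3) give $\mathbf Vy$, where*

$$y=(T+\operatorname{diag}(\tau_j))^{-1}e_0\sqrt{\phi_0},\qquad y_j=\zeta_j/\xi_j. \tag{2.5}$$

*Proof.* Let $L$ be unit upper bidiagonal with $L_{j,j+1}=-\xi_{j+1}/\xi_j$. The matrix $L^{\mathrm T}\operatorname{diag}(d_j)L$ has off-diagonal entries $-\sqrt{\beta_j}/\alpha_j$. By the definition of $\tau_j$, its diagonal entries are

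$$\frac{\gamma_{j+1}}{\alpha_j\gamma_j}+\frac{\beta_{j-1}\gamma_{j-1}}{\alpha_{j-1}\gamma_j}=T_{jj}+\tau_j.$$

Since $(L^{-1})_{ij}=\xi_j/\xi_i$ for $i\le j$, we obtain (2.4). Finally, (2.3) gives $\mathbf p_j^\tau=\xi_j^2\sum_{i\le j}\mathbf v_i/\xi_i$, and hence $\sum_j\mathbf p_j^\tau/d_j=\sum_i(\zeta_i/\xi_i)\mathbf v_i$. ∎

For a shift $\sigma\ge0$, the exact solution $\gamma_j(\sigma)$ of (2.2) is nondecreasing in $j$, so the lemma applies with all $\tau_j=\sigma$. In particular, $(T+\sigma I)^{-1}$ has positive entries, and $\gamma_k(\sigma)=\det(T+\sigma I)/\det T$ increases with $\sigma$. The *updated residual* of the shifted system is $\mathbf r_k^\sigma\equiv\mathbf r_k/\gamma_k(\sigma)$.

## 3 The effect of errors in the three-term recurrence

We assume rounding to nearest, with unit roundoff $\varepsilon$ and without underflow or overflow. The shift is a floating point number, and (2.2) and (2.3) are evaluated as written. Their computed results are $\hat\gamma_j$ and $\hat{\mathbf x}_k^\tau$.

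**Theorem 3.1.** *Let $\tau\ge0$, $k\varepsilon\le1/50$ and $\eta\ge6\varepsilon(\max_jT_{jj}+\tau)$. Put $\tau_-\equiv\max\{\tau-\eta,0\}$ and $\tau_+\equiv\tau+\eta$. Then $1=\hat\gamma_0\le\dots\le\hat\gamma_k$, and the vector $\hat y$ that (2.5) assigns to these numbers satisfies*

$$y(\tau_+)\le\hat y\le y(\tau_-),\qquad |\hat{\mathbf x}_k^\tau-\mathbf V\hat y|\le7k\varepsilon\,|\mathbf V|\,\hat y. \tag{3.1}$$

*Proof.* If $\hat\gamma_j\ge\hat\gamma_{j-1}$, the second term of (2.2) is nonnegative. Rounding is monotone, so the computed first term is at least $\hat\gamma_j$, and so is the computed sum. By induction the $\hat\gamma_j$ are nondecreasing.

Each of the two nonnegative terms undergoes at most five roundings. Hence $\hat\gamma_{j+1}$ is $1+\theta_j$ times the exact right side of (2.2) at $\hat\gamma_j,\hat\gamma_{j-1}$, with $(1-\varepsilon)^5\le1+\theta_j\le(1+\varepsilon)^5$. Apply Lemma 2.1 to the $\hat\gamma_j$. Then

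$$\tau_j-\tau=\theta_j\Big(\frac1{\alpha_j}+\tau+\frac{\beta_{j-1}}{\alpha_{j-1}}\Big(1-\frac{\hat\gamma_{j-1}}{\hat\gamma_j}\Big)\Big)=\frac{\theta_j}{1+\theta_j}\,d_j,$$

so that

$$|\tau_j-\tau|\le\min\{\eta,\,6\varepsilon d_j\}. \tag{3.2}$$

For every $\sigma\ge0$ we have

$$\hat y-y(\sigma)=(T+\sigma I)^{-1}\operatorname{diag}(\sigma-\tau_j)\,\hat y. \tag{3.3}$$

The inverse and $\hat y$ are positive. Therefore (3.3) is nonnegative for $\sigma=\tau+\eta$, and nonpositive for $\sigma=\tau-\eta$ if $\tau\ge\eta$. If $\tau<\eta$, we use the monotonicity of the $\hat\gamma_j$ instead:

$$\hat y_j=\frac1{\sqrt{\phi_j}}\sum_{i\ge j}\frac{\hat\gamma_j\,\mu_i}{\hat\gamma_i\hat\gamma_{i+1}}\le\frac1{\sqrt{\phi_j}}\sum_{i\ge j}\mu_i=y_j(0).$$

It remains to account for the errors in (2.3). An entry of $\mathbf r_i$ reaches $\hat{\mathbf x}_k^\tau$ through each of $\mathbf p_i^\tau,\dots,\mathbf p_{k-1}^\tau$, always with a positive coefficient. The contribution through $\mathbf p_j^\tau$ carries at most $2+6(j-i)+4+(k-1-j)\le6k$ rounding factors, and $(1+\varepsilon)^{6k}-1\le7k\varepsilon$. ∎

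The proof uses only that the $\alpha_j$ and $\beta_j$ are positive. It therefore covers the ordinary multi-shift CG method as well. We now translate (3.1) into a statement about problem (1.1).

**Corollary 3.2.** *In Theorem 3.1, assume that (2.1) incurs no rounding errors, and take $\eta=6\varepsilon(\|\mathbf A\|^2+\tau)$. Then*

$$\|\hat{\mathbf x}_k^\tau-\mathbf x_k^\tau\|\le\|\mathbf x^{\tau_-}-\mathbf x^{\tau_+}\|+7k^{3/2}\varepsilon\|\mathbf x^{\tau_-}\|. \tag{3.4}$$

*If in addition $\|\mathbf A\|=1$, $0<\tau\le1$ and (1.4) holds, then*

$$\|\hat{\mathbf x}_k^\tau-\mathbf x_k^\tau\|\le\big(24\,\kappa^{2-\nu}+7k^{3/2}\big)\,\varepsilon\|\mathbf w\|. \tag{3.5}$$

*Proof.* Now $\mathbf V$ has orthonormal columns and $T_{jj}\le\|\mathbf A\|^2$. Both $\hat y$ and $y(\tau)$ lie between $y(\tau_+)$ and $y(\tau_-)$, so

$$|\hat y-y(\tau)|\le y(\tau_-)-y(\tau_+)=(\tau_+-\tau_-)(T+\tau_-I)^{-1}y(\tau_+).$$

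By (2.4), the entries of this vector and of $y(\tau_-)$ increase with $k$. When the exact process terminates, the two vectors are the coordinates of $\mathbf x^{\tau_-}-\mathbf x^{\tau_+}$ and $\mathbf x^{\tau_-}$ in an orthonormal basis. This proves (3.4). For (3.5), note that for every positive eigenvalue $\lambda$ of $\mathbf M$,

$$\frac{(\tau_+-\tau_-)\lambda^{1+\nu/2}}{(\lambda+\tau_-)(\lambda+\tau_+)}\le2\eta\,\tau_+^{\nu/2-1}\le24\,\varepsilon\kappa^{2-\nu}.\qquad∎$$

Smoothness is one reason for the accuracy of (2.2). The absence of stagnation is another.

**Proposition 3.3.** *In Theorem 3.1, form $m_j$ and $\zeta_j$ from the $\hat\gamma_j$ and put $S\equiv\sum_j\zeta_j/m_j$. If $12\varepsilon S\le1$, then $|y(\tau)-\hat y|\le12\varepsilon S\,\hat y$.*

*Proof.* Let $\hat G$ be the matrix (2.4) and $D\equiv\operatorname{diag}(\tau_j-\tau)$. Then $y(\tau)-\hat y=\hat GDy(\tau)$. By (2.4), (2.5) and (3.2),

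$$\hat G_{ij}|D_{jj}|\hat y_j\le6\varepsilon d_j\frac{\zeta_i\zeta_j}{\xi_i\xi_j^2}=6\varepsilon\frac{\zeta_j}{m_j}\,\hat y_i.$$

Hence $u\equiv\max_i|y_i(\tau)-\hat y_i|/\hat y_i$ satisfies $u\le6\varepsilon S(1+u)$, and the claim follows. ∎

In exact arithmetic, $m_j$ is the decrease of the squared energy error of the shifted system in step $j$ [8, 13]. So $S/k$ is large only if some step gains very little compared with the later steps. Since $S=\sum_im_i\sum_{j\le i}1/m_j$, this bound can be updated during the iteration.

The argument behind (3.3) also applies when $T$ is stored explicitly, as in [5]. A symmetric perturbation of the entries of $T+\tau I$ by relative amounts $O(\varepsilon)$ gives a matrix $\Gamma(T+\tau I+D)\Gamma$, where $\Gamma=I+O(k\varepsilon)$ and $D=O(k\varepsilon)(\|T\|+\tau)$ are diagonal. For $\tau\ge\|D\|$ this gives the enclosure with $\eta=\|D\|$, up to the scaling by $\Gamma$.

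## 4 The effect of errors in the CGLS process

In floating point arithmetic the columns of $\mathbf V$ can be nearly dependent. Large coordinates might then represent a small vector, so Corollary 3.2 does not carry over directly. We show that such cancellation is limited for the vectors that matter here.

The estimates are invariant under scaling, and we state them for $\|\mathbf A\|=1$. The stored vectors satisfy

$$\begin{aligned}
\mathbf r_j&=\mathbf A^{\mathrm T}\mathbf z_j+\mathbf f_j^r,&\|\mathbf f_j^r\|&\le\delta\|\mathbf z_j\|,\\
\mathbf c_j&=\mathbf A\mathbf p_j+\mathbf f_j^c,&\|\mathbf f_j^c\|&\le\delta\|\mathbf p_j\|,\\
\mathbf z_{j+1}&=\mathbf z_j-\alpha_j\mathbf c_j+\mathbf f_j^z,&\|\mathbf f_j^z\|&\le\delta(\|\mathbf z_j\|+\|\mathbf z_{j+1}\|),\\
\mathbf p_j&=\mathbf r_j+\beta_{j-1}\mathbf p_{j-1}+\mathbf f_j^p,&\|\mathbf f_j^p\|&\le\delta(\|\mathbf r_j\|+\|\mathbf p_j\|),
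\end{aligned}\tag{4.1}$$

and the quotients defining $\alpha_j$ and $\beta_j$ have relative errors at most $\delta$. Standard rounding error analysis gives this with $\delta\ge\varepsilon$ a multiple of $\varepsilon$ that depends on the dimensions of $\mathbf A$.

Following [1], we write $a\lesssim b$ if $a\le ck^cb$ for an absolute constant $c$. The energy norms are $\|\mathbf x\|_\tau^2\equiv\|\mathbf A\mathbf x\|^2+\tau\|\mathbf x\|^2$ and, for coordinate vectors, $\|y\|_\tau^2\equiv\|By\|^2+\tau\|y\|^2$.

**Theorem 4.1.** *There is an absolute constant $C$ with the following property. Let $\|\mathbf A\|=1$ and $\chi\equiv1/(Ck^C)$. Assume the error model above, together with*

$$\delta/\chi\le\tau\le1,\qquad \|\mathbf r_j\|\ge(\delta/\chi)\|\mathbf z_j\|\quad(0\le j<k). \tag{4.2}$$

*Then, with $\Theta\equiv\delta\|\mathbf b\|+\|\mathbf r_k^\tau\|$,*

$$\|\hat{\mathbf x}_k^\tau-\mathbf x_k^\tau\|\lesssim\delta\|\dot{\mathbf x}^\tau\|+\delta\kappa^4\Theta,\qquad \|\hat{\mathbf x}_k^\tau-\mathbf x_k^\tau\|_\tau\lesssim\delta\|\dot{\mathbf x}^\tau\|_\tau+\delta\kappa^3\Theta. \tag{4.3}$$

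Nothing is assumed about the small singular values of $\mathbf A$. The second condition in (4.2) says that the least squares stopping test of Paige and Saunders, with tolerance $\delta/\chi$, has not been met before step $k$.

The proof takes two lemmas. The constants hidden in $\lesssim$ do not depend on $C$, so any quantity $\lesssim\chi$ can be made small by the choice of $C$.

We first write CGLS as a skew-symmetric Lanczos process. Put $\mathbf u_j\equiv\alpha_j\mathbf c_j/\sqrt{\mu_j}$ and $\pi_j\equiv\sum_{i\le j}\phi_i^{-1/2}$. The norms of $\mathbf u_j$ and $\mathbf v_j$ are $1+O(k\delta)$. The last line of (4.1) gives $\|\mathbf p_j\|\le2\phi_j\pi_j$. Substitution in (4.1) yields

$$\mathbf A\mathbf v_j=t_{2j}\mathbf u_j-t_{2j-1}\mathbf u_{j-1}+\mathbf g_j,\qquad \mathbf A^{\mathrm T}\mathbf u_j=t_{2j}\mathbf v_j-\mathbf r_{j+1}/\sqrt{\mu_j}+\mathbf h_j, \tag{4.4}$$

where

$$\sqrt{\phi_j}\,\mathbf g_j=\beta_{j-1}\mathbf f_{j-1}^c-\mathbf f_j^c-\mathbf A\mathbf f_j^p,\qquad \sqrt{\mu_j}\,\mathbf h_j=\mathbf A^{\mathrm T}\mathbf f_j^z+\mathbf f_{j+1}^r-\mathbf f_j^r.$$

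Consequently

$$\|\mathbf g_j\|\lesssim\delta\sqrt{\phi_j}\,\pi_j,\qquad \|\mathbf h_j\|\le2\delta(\|\mathbf z_j\|+\|\mathbf z_{j+1}\|)/\sqrt{\mu_j}. \tag{4.5}$$

Note that $\mathbf r_{j+1}/\sqrt{\mu_j}=t_{2j+1}\mathbf v_{j+1}$ for $j<k-1$. Define

$$\mathbf K\equiv\begin{bmatrix}\mathbf 0&\mathbf A^{\mathrm T}\\-\mathbf A&\mathbf 0\end{bmatrix},\qquad \mathbf q_{2j}\equiv\frac1{\|\mathbf v_j\|}\begin{bmatrix}\mathbf v_j\\\mathbf 0\end{bmatrix},\qquad \mathbf q_{2j+1}\equiv\frac1{\|\mathbf u_j\|}\begin{bmatrix}\mathbf 0\\\mathbf u_j\end{bmatrix}.$$

With $t_{2k-1}\equiv0$, the relations (4.4) become

$$\mathbf K\mathbf q_i=t_{i-1}\mathbf q_{i-1}-t_i\mathbf q_{i+1}+\mathbf f_i\quad(0\le i<2k),\qquad\text{or}\qquad\mathbf K\mathbf Q=\mathbf QJ+\mathbf F. \tag{4.6}$$

Here $J$ is skew-symmetric and tridiagonal. With $\bar t\equiv\max_it_i$ we have

$$\|\mathbf f_{2j}\|\lesssim\|\mathbf g_j\|+\delta\bar t,\qquad \|\mathbf f_{2j+1}\|\lesssim\|\mathbf h_j\|+\delta\bar t, \tag{4.7}$$

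except that $\|\mathbf r_k\|/\sqrt{\mu_{k-1}}$ must be added to the bound for the last column $\mathbf f_{2k-1}$.

The first lemma is a local orthogonality argument in the tradition of [11, 13].

**Lemma 4.2.** *Under the assumptions of Theorem 4.1, $\|\mathbf z_j\|\le2\|\mathbf z_i\|$ for $i\le j\le k$, and $T_{jj}\le2$ for $j<k$.*

*Proof.* We show by induction that $\|\mathbf z_{j+1}\|\le(1+3\delta)\|\mathbf z_j\|$. Suppose this holds for all indices below $j<k$. Then (4.2) gives $\delta\pi_l\|\mathbf z_l\|\lesssim\chi$ for $l\le j$.

Put $\omega_l\equiv\mathbf c_l^{\mathrm T}\mathbf z_l/\phi_l-1$. The first relation in (4.4) says that $\mathbf c_l=\mathbf A\mathbf r_l+\beta_{l-1}\mathbf c_{l-1}-\sqrt{\phi_l}\,\mathbf g_l$. This and (4.1) give

$$1+\omega_l=\|\mathbf v_l\|^2-\frac{\mathbf r_l^{\mathrm T}\mathbf f_l^r}{\phi_l}-\frac{\mathbf g_l^{\mathrm T}\mathbf z_l}{\sqrt{\phi_l}}+\frac{\mathbf c_{l-1}^{\mathrm T}\mathbf z_l}{\phi_{l-1}},$$

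and, for $l\ge1$,

$$\frac{\mathbf c_{l-1}^{\mathrm T}\mathbf z_l}{\phi_{l-1}}=1+\omega_{l-1}-\|\mathbf u_{l-1}\|^2+\frac{\mathbf c_{l-1}^{\mathrm T}\mathbf f_{l-1}^z}{\phi_{l-1}}.$$

The three terms that contain a rounding error are $\lesssim\chi$ in modulus. Thus $|\omega_l-\omega_{l-1}|\lesssim\chi$, and $|\omega_j|\le1/4$. It follows that

$$\|\mathbf z_j-\alpha_j\mathbf c_j\|^2=\|\mathbf z_j\|^2-\mu_j\big(2+2\omega_j-\|\mathbf u_j\|^2\big)\le\|\mathbf z_j\|^2.$$

The bound on $\mathbf f_j^z$ now completes the induction.

Since $\sqrt{\phi_j}\lesssim\|\mathbf z_j\|$ and $1/\sqrt{\mu_j}=t_{2j}/\sqrt{\phi_j}$, (4.5) and (4.7) give $\|\mathbf f_i\|\lesssim\chi(1+\bar t)$ for $i\le2k-2$. Put $n_i\equiv t_{i-1}t_i\,\mathbf q_{i-1}^{\mathrm T}\mathbf q_{i+1}$, so that $n_0=0$. Inserting (4.6) in $\mathbf q_{i+1}^{\mathrm T}\mathbf K\mathbf q_i=-\mathbf q_i^{\mathrm T}\mathbf K\mathbf q_{i+1}$ gives

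$$n_{i+1}-n_i=t_i\big(\mathbf q_{i+1}^{\mathrm T}\mathbf f_i+\mathbf q_i^{\mathrm T}\mathbf f_{i+1}\big).$$

Hence $|n_i|\lesssim\chi(1+\bar t)^2$ for $i\le2k-2$, and for these $i$,

$$t_{i-1}^2+t_i^2=\|\mathbf K\mathbf q_i-\mathbf f_i\|^2+2n_i\le1+(1+\bar t)^2/10.$$

This forces $\bar t\le5/4$, so the right side is at most $2$. For $i=2j$ the left side is $T_{jj}$. ∎

The errors $\mathbf f_i$ can be much larger than $\delta$. The next lemma shows that, for a solution of a shifted system, the effect of lost orthogonality is bounded by a weighted sum of these errors. Write $\mathbf Q^{\mathrm T}\mathbf Q=I+R+R^{\mathrm T}$, with $R$ strictly upper triangular.

**Lemma 4.3.** *Let $\sigma>0$ and $(J+\sqrt\sigma I)Y=e_0\sqrt{\phi_0}$. Then*

$$\|RY\|\le4k\,\mathcal E/\sqrt\sigma,\qquad\text{where}\quad\mathcal E\equiv\sum_i\|\mathbf f_i\|\,|Y_i|.$$

*Proof.* Because $\mathbf Q^{\mathrm T}\mathbf K\mathbf Q$ is skew-symmetric, (4.6) implies

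$$J\mathbf Q^{\mathrm T}\mathbf Q-\mathbf Q^{\mathrm T}\mathbf QJ=\mathbf Q^{\mathrm T}\mathbf F+\mathbf F^{\mathrm T}\mathbf Q.$$

Consecutive columns of $\mathbf Q$ are orthogonal, so $N\equiv JR-RJ$ is strictly upper triangular. It is therefore the strictly upper triangular part of the right side. This is Paige's identity in the present setting. As $Re_0=0$, we get $(J+\sqrt\sigma I)RY=NY$. Writing $Y_{\ge i}$ for the tail of $Y$ from index $i$ on, we have

$$|(NY)_i|\le\mathcal E+\sqrt{2k}\,\|\mathbf f_i\|\,\|Y_{\ge i}\|. \tag{4.8}$$

Let $H\equiv(J+\sqrt\sigma I)^{-1}e_i$. Skew-symmetry gives $H_i=\sqrt\sigma\|H\|^2$, and so $\|H\|\le1/\sqrt\sigma$. Both $H$ and $Y$ satisfy the homogeneous equations in the rows after row $i$. These equations determine a tail from its last entry, and the last entry of $Y$ is nonzero because $Y\ne0$. Hence $H_{\ge i}$ is a nonzero multiple of $Y_{\ge i}$, and

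$$\frac{|Y_i|}{\|Y_{\ge i}\|}=\frac{H_i}{\|H_{\ge i}\|}\ge\sqrt\sigma\,\|H\|.$$

By (4.8), entry $i$ of $NY$ thus contributes at most $(\mathcal E+\sqrt{2k}\|\mathbf f_i\||Y_i|)/\sqrt\sigma$ to $\|RY\|$. Summing over $i$ proves the lemma. ∎

*Proof of Theorem 4.1.* We begin with the weights. Let $\sigma>0$, $y=y(\sigma)$ and $s\equiv By$. The equation $B^{\mathrm T}s+\sigma y=e_0\sqrt{\phi_0}$ reads

$$\frac{s_j}{\sqrt{\mu_j}}=1-\sigma\sum_{i\le j}\frac{y_i}{\sqrt{\phi_i}}.$$

This sequence decreases, and by (2.5) its last term is $1/\gamma_k(\sigma)$. So $0<s_j\le\sqrt{\mu_j}$. The positivity of $s_j$ means that $\sqrt{\phi_j}\,y_j$ decreases. Therefore $\sqrt{\phi_j}\,\pi_jy_j\le\sum_{i\le j}y_i$. With (4.5) and Lemma 4.2 we find

$$\sum_j\|\mathbf g_j\|y_j\lesssim\delta\|y\|,\qquad \sum_j\|\mathbf h_j\|s_j\lesssim\delta\|\mathbf b\|,\qquad \frac{\|\mathbf r_k\|\,s_{k-1}}{\sqrt{\mu_{k-1}}}=\|\mathbf r_k^\sigma\|. \tag{4.9}$$

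Now let $\sigma\in\{\tau,2\tau\}$, and define

$$Y_{2j}\equiv\sqrt\sigma\,y_j,\qquad Y_{2j+1}\equiv s_j,\qquad \mathbf X\equiv\begin{bmatrix}\sqrt\sigma\,\mathbf x^\sigma\\\mathbf A\mathbf x^\sigma\end{bmatrix}.$$

Then $Y$ solves the system of Lemma 4.3. From (4.7) and (4.9) we get $\mathcal E\lesssim\delta\|Y\|+\Theta$. Furthermore,

$$(\mathbf K+\sqrt\sigma\,\mathbf I)(\mathbf QY-\mathbf X)=\begin{bmatrix}\mathbf f_0^r\\\mathbf 0\end{bmatrix}+\mathbf FY,$$

and the inverse of the matrix on the left has norm at most $\kappa$. Together with Lemma 4.3 this gives

$$\|\mathbf QY-\mathbf X\|+\|RY\|\lesssim\kappa(\delta\|Y\|+\Theta). \tag{4.10}$$

Every vector $Z$ satisfies $\|Z\|^2=\|\mathbf QZ\|^2-2Z^{\mathrm T}RZ$, and hence

$$\|Z\|\le\|\mathbf QZ\|+2\|RZ\|. \tag{4.11}$$

Take $Z=Y$. Since $\|\mathbf X\|\le\|\mathbf b\|$ and $\kappa\delta\le\chi$, we obtain $\|Y\|\lesssim\|\mathbf b\|+\kappa\Theta$. So the right side of (4.10) is $\lesssim\kappa\Theta$.

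The even and odd columns of $\mathbf Q$ lie in different blocks, and $R$ does not couple even and odd indices. Thus (4.10) holds separately for the even and odd parts of $Y$, with the corresponding blocks of $\mathbf X$. Put $\Delta y\equiv y(\tau)-y(2\tau)$ and $\Delta\mathbf x\equiv\mathbf x^\tau-\mathbf x^{2\tau}$. Apply (4.11) to the difference of the two even parts, each divided by its $\sqrt\sigma$, and to the difference of the two odd parts. The result is

$$\|\Delta y\|\lesssim\|\Delta\mathbf x\|+\kappa^2\Theta,\qquad \|B\Delta y\|\lesssim\|\mathbf A\Delta\mathbf x\|+\kappa\Theta.$$

Let $G\equiv(T+\tau I)^{-1}$. We have

$$\tau Gy(\tau)=(T+2\tau I)G\,\Delta y,\qquad \Delta\mathbf x=-\tau(\mathbf M+\tau\mathbf I)(\mathbf M+2\tau\mathbf I)^{-1}\dot{\mathbf x}^\tau.$$

The matrix products here have norms at most $2$ and $1$, respectively, in both the Euclidean and the energy norm. Therefore

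$$\|Gy(\tau)\|\lesssim\|\dot{\mathbf x}^\tau\|+\kappa^4\Theta,\qquad \|Gy(\tau)\|_\tau\lesssim\|\dot{\mathbf x}^\tau\|_\tau+\kappa^3\Theta. \tag{4.12}$$

By Lemma 4.2 we may take $\eta=18\varepsilon\le\tau/2$ in Theorem 3.1. Equation (3.3) gives $\hat y-y(\tau)=-GD\hat y$, where $|D\hat y|\le\eta\,y(\tau_-)$. Because $G$ has positive entries,

$$\|GD\hat y\|\le\eta\|Gy(\tau_-)\|,\qquad \|GD\hat y\|_\tau^2=(D\hat y)^{\mathrm T}G(D\hat y)\le\eta^2\|Gy(\tau_-)\|_\tau^2. \tag{4.13}$$

Replacing $y(\tau_-)=(T+\tau I)(T+\tau_-I)^{-1}y(\tau)$ by $y(\tau)$ costs at most a factor $2$ in these norms.

Finally we return from coordinates to vectors. We have $\|\mathbf V\|\lesssim1$ and $|\hat y-y(\tau)|\le y(\tau_-)$. So (4.4), and (4.9) with $\sigma=\tau_-$, give

$$\|\mathbf V(\hat y-y(\tau))\|_\tau\lesssim\|\hat y-y(\tau)\|_\tau+\delta\|y(\tau)\|.$$

By (3.1), $\hat{\mathbf x}_k^\tau-\mathbf V\hat y$ is $\lesssim\delta\|y(\tau)\|$ in both norms. Since $\|T\|\le8$, the norm $\|y(\tau)\|$ is at most a constant times either left side of (4.12). Combining these estimates with (4.12) and (4.13) proves (4.3). ∎

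**Corollary 4.4.** *In Theorem 4.1, assume also (1.4) and $\|\mathbf r_k^\tau\|\lesssim\delta\|\mathbf b\|$. Then*

$$\|\hat{\mathbf x}_k^\tau-\mathbf x_k^\tau\|\lesssim\delta\kappa^{2-\nu}\|\mathbf w\|+\delta^2\kappa^4\|\mathbf b\|.$$

*If moreover $\nu=1$ and $\delta\kappa^3\le1$, then*

$$\|\hat{\mathbf x}_k^\tau-\mathbf x_k^\tau\|_\tau\lesssim\delta(\|\mathbf w\|+\|\mathbf b\|). \tag{4.14}$$

*Proof.* We have $\dot{\mathbf x}^\tau=-\mathbf M^{1+\nu/2}(\mathbf M+\tau\mathbf I)^{-2}\mathbf w$. Hence $\|\dot{\mathbf x}^\tau\|\le\kappa^{2-\nu}\|\mathbf w\|$, and $\|\dot{\mathbf x}^\tau\|_\tau\le\|\mathbf w\|$ for $\nu=1$. ∎

The hypothesis on $\mathbf r_k^\tau$ holds, for example, when $k$ is the first step at which the stopping test in (4.2) is met.

No condition number appears on the right of (4.14), and this bound has a backward interpretation. View (1.1) as the least squares problem with matrix $[\mathbf A;\sqrt\tau\,\mathbf I]$ and right-hand side $[\mathbf b;\mathbf 0]$. A change $\mathbf e$ of its solution is produced by the change $[\mathbf A\mathbf e;\sqrt\tau\,\mathbf e]$ of the right-hand side, which has norm $\|\mathbf e\|_\tau$. So in the situation of (4.14), with $\|\mathbf w\|$ comparable to $\|\mathbf b\|$, the errors of (2.2) and (2.3) amount to a perturbation of that right-hand side at roundoff level.

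## 5 Examples

For consistent data, $\mathbf b=\mathbf A\mathbf x^0$, relative perturbations $\mathbf E$ of $\mathbf A$ and $\mathbf f$ of $\mathbf b$ of size $\varepsilon$ change $\mathbf x^\tau$ to first order by

$$(\mathbf M+\tau\mathbf I)^{-1}\big(\mathbf E^{\mathrm T}(\mathbf b-\mathbf A\mathbf x^\tau)+\mathbf A^{\mathrm T}(\mathbf f-\mathbf E\mathbf x^\tau)\big).$$

Since $\|\mathbf b-\mathbf A\mathbf x^\tau\|\le\sqrt\tau\|\mathbf x^0\|$, this has norm at most $2\varepsilon\kappa\|\mathbf x^0\|$. For $\nu<1$ the bound (3.5) is larger, and we now show that it is attained. As in [12], we choose the data so that the Lanczos part is computed without error.

**Theorem 5.1.** *Consider binary arithmetic with rounding to nearest and ties to even. Let $0\le\nu\le2$, and let $s$ and $a$ be powers of two with $2\varepsilon\le s^2\le2^{-10}$ and $s^\nu/2<a\le s^\nu$. Put $t\equiv as^2$ and*

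$$\mathbf A=\begin{bmatrix}1&-t&0\\0&1&-1\\0&0&s\end{bmatrix},\qquad \mathbf b=\begin{bmatrix}1\\t\\t/s\end{bmatrix},\qquad \tau=s^2+\frac\varepsilon2.$$

*Then $\|\mathbf A\|$ and $\|\mathbf x^0\|$ lie in $[1,2]$, so that $\kappa$ is of order $1/s$, and (1.4) holds with $\|\mathbf w\|\le33$. CGLS terminates after three steps without a rounding error, and*

$$\|\hat{\mathbf x}_3^\tau-\mathbf x^\tau\|\ge\varepsilon\,s^{\nu-2}/128.$$

*Proof.* The data are floating point numbers, and $\mathbf x^0=(1+t^2+ta,\;t+a,\;a)^{\mathrm T}$. The bounds on the two norms follow at once.

Let $\lambda_1\le\lambda_2\le\lambda_3$ be the eigenvalues of $\mathbf M$. From $\det\mathbf M=s^2$ and $\operatorname{tr}\mathbf M\le4$ we get $\lambda_1\ge s^2/4$. The last row of $\mathbf A$ shows that $\lambda_1\le s^2$, and interlacing with the leading block of order two gives $\lambda_2\ge1/2$. The first row of $\mathbf M$ is $(1,-t,0)$, so the first entry of a unit eigenvector for $\lambda_1$ has modulus at most $2t$. As $\mathbf M\mathbf x^0=e_0$, the component of $\mathbf x^0$ along this eigenvector is at most $2t/\lambda_1\le8a$. That of $\mathbf w=\mathbf M^{-\nu/2}\mathbf x^0$ is therefore at most $32$, and the rest of $\mathbf w$ has norm at most $4$.

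In (2.1), every intermediate result is zero or a signed power of two. One finds

$$\mathbf r_0=e_0,\quad\mathbf r_1=te_1,\quad\mathbf r_2=te_2,\quad\mathbf r_3=\mathbf 0,\qquad \alpha_0=\alpha_1=1,\quad\alpha_2=s^{-2},\quad\beta_0=t^2,\quad\beta_1=1.$$

Hence $\mathbf V=I$ and $\mathbf x_3^\tau=\mathbf x^\tau$. By (2.5) the last entry of this vector is $a/\gamma_3$, where

$$\gamma_1=1+\tau,\qquad \gamma_2-\gamma_1=\tau(1+\tau+t^2),\qquad \gamma_3=\Big(1+\frac\tau{s^2}\Big)\gamma_2+\frac{\gamma_2-\gamma_1}{s^2}\le4.$$

In floating point arithmetic, $1+\tau$ is rounded to $1+s^2=\hat\gamma_1$. The number $\hat\gamma_2$ is obtained by rounding $(1+2s^2)+s^4$, adding $t^2s^2$, and rounding again. Each time a power of two, $h$, is added to a floating point number in $[1,2)$ that is a multiple of $4h$. Such a sum is exact or rounded downward. Therefore $\hat\gamma_2\le\gamma_2$ and

$$\hat\gamma_2-\hat\gamma_1\le s^2(1+s^2+t^2)\le\gamma_2-\gamma_1-\varepsilon/2.$$

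Put $u\equiv\varepsilon/(8s^2)$, so that $128\varepsilon\le u\le1/16$. As in the proof of Theorem 3.1,

$$\hat\gamma_3\le(1+6\varepsilon)\Big(\gamma_3-\frac\varepsilon{2s^2}\Big)\le(1+6\varepsilon)(1-u)\gamma_3.$$

By (3.1), the last entry of $\hat{\mathbf x}_3^\tau$ is at least

$$(1-21\varepsilon)\frac a{\hat\gamma_3}\ge(1-27\varepsilon)(1+u)\frac a{\gamma_3}\ge\Big(1+\frac u2\Big)\frac a{\gamma_3}.$$

The error in this entry is thus at least $au/8\ge\varepsilon s^{\nu-2}/128$. ∎

For $\nu=0$ the theorem confirms the concern raised in [3]: the condition number can really be squared. For every $\nu<1$ the error exceeds the sensitivity of the problem by a factor of order $\kappa^{1-\nu}$.

The example of order twelve in [3, Section 4] is of the rough kind. Its solution is dominated by the singular vector for the smallest singular value $1/250$, while $\|\mathbf A\|=250$. There

$$\varepsilon\|\mathbf A\|^2\,\frac{\|\dot{\mathbf x}^\tau\|}{\|\mathbf x^\tau\|}\approx\frac{250^2\,\varepsilon}{250^{-2}+\tau},$$

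which in double precision is about $4\cdot10^{-7}$ for $\tau=10^{-8}$ and $7\cdot10^{-12}$ for $\tau=1$. This is consistent with the reported loss at $\tau=10^{-8}$ and with its decrease for larger shifts. Our bounds do not account for the decrease that [3] also reports for very small shifts.
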